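# A Short Derivation of the Optimal Error Feedback Quantizer under the White Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantizer with error feedback is commonly analyzed by neglecting overload and treating the error of its static quantizer as white noise with a fixed signal-to-noise ratio. For this model, Ohno, Shiraki, Tariq, and Nagahara showed that the amplitude response minimizing the mean squared error at the output of a given system is determined by the root of one scalar equation. In this paper, we derive their result from a single application of the inequality $t\ge 1+\ln t$. For every square-integrable system response that is not zero almost everywhere, the argument gives the existence and uniqueness of the optimal amplitude response, its form, and the minimum error. It uses no Lagrange multipliers, prediction theory, or spectral factorization. We then recover the rate-distortion relationship under oversampling. For a stable rational system, we also obtain an exact expression for the loss of any feasible filter.

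**Index Terms.** Quantization, ΔΣ modulator, noise shaping, error feedback, rate-distortion.

## I. Introduction

A quantizer replaces each sample of a signal with one of finitely many values. When the quantized signal drives a known linear system, errors at some frequencies are more harmful than errors at others. Error feedback exploits this difference. Past errors are filtered and added to the input, so that the noise moves to frequencies where the gain of the system is small [1]. The ΔΣ modulator is the most familiar example [2].

The feedback also enlarges the signal to be quantized and hence, for a fixed number of bits, the quantization interval. If this effect is ignored, the best noise shaping filter has an amplitude response inversely proportional to that of the system [3], [4]. Derpich, Silva, Quevedo, and Goodwin [5] account for the effect by fixing the signal-to-noise ratio of the static quantizer. They optimize the feedback filter together with pre- and post-filters that depend on the input spectrum.

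Ohno, Shiraki, Tariq, and Nagahara [6] treat the same model without pre- and post-filters. Their main result, Theorems 1 and 2 of [6], places the optimal amplitude response in a one-parameter family and gives an equation for the parameter. Their proof assumes that a minimizer exists and finds the family with two Lagrange multipliers. It then differentiates the mean squared error (MSE) along the family, determines the signs of the derivatives by a Chebyshev-type integral inequality from [5] and the Cauchy–Schwarz inequality, and reduces the stationarity condition to the desired equation.

The shortest earlier route that we know follows from the work of Ordentlich and Erez [7]. By a duality with differential pulse-code modulation, they identify the best feedback filter for a prescribed distortion with the best predictor of a noisy auxiliary process. For a flat passband, they evaluate the optimum using the Szegő–Kolmogorov prediction formula, the whiteness of the prediction error, and spectral factorization. Their Section II-A extends the duality to frequency-weighted distortion, where the same tools lead to the equation of [6].

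In this paper, we prove the result of [6] without either set of tools. We define the parameter first and compare an arbitrary admissible response with the resulting candidate. The comparison is the one line (14). It establishes global optimality, uniqueness, and the minimum MSE together, for any positive signal-to-noise ratio and any nonzero square-integrable system response. We then deduce the oversampling results of [6] and treat stable rational systems exactly.

The result being proved is due to [6], and the ingredients are classical. Replacing a ratio by a weighted difference is the standard device of fractional programming [8], and the resulting quadratic form is the prediction error that appears in [7]. Our bound on this form is the arithmetic–geometric mean inequality, which is the elementary half of Szegő's theorem [9]. That inequality has also been applied to a matrix error feedback problem in [10]. Our contribution is to show that, once the parameter is chosen in advance, this elementary bound proves the whole theorem.

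## II. Quantizer with Error Feedback

For a function $f$ on $[-\pi,\pi]$, we write

$$
\langle f\rangle=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega,\qquad \|f\|^2=\langle |f|^2\rangle .
$$

The norm of a filter is that of its frequency response. Functions that agree almost everywhere (a.e.) are identified.

Let the input $x$ be wide-sense stationary with zero mean and variance $\sigma_x^2>0$. A static quantizer maps $u$ to $v=u+w$. Its error $w$ is fed back as $u=x+(R[z]-1)w$, where the *noise shaping filter* $R[z]$ is real, rational, stable, and proper, with $R[\infty]=1$. The output $v=x+R[z]w$ drives a system $P[z]$, so the error at the system output is $P[z]R[z]w$.

We adopt the model of [6].

**Assumption 1.** Overload is negligible, and $w$ is zero-mean white noise uncorrelated with $x$.

**Assumption 2.** The ratio $\gamma=\sigma_u^2/\sigma_w^2>0$ is fixed by the number of quantization levels and does not depend on $R[z]$.

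Put $\nu=\gamma+1$ and $p(\omega)=|P[e^{j\omega}]|$. Since $R[\infty]=1$, we have $\|R-1\|^2=\|R\|^2-1$, and therefore

$$
\gamma\sigma_w^2=\sigma_x^2+(\|R\|^2-1)\sigma_w^2 . \tag{1}
$$

It follows that $\|R\|^2<\nu$ and that the MSE is $\sigma_x^2J(|R|)$, where

$$
J(r)=\frac{\|pr\|^2}{\nu-\|r\|^2}. \tag{2}
$$

We take $\sigma_x^2=1$ from now on.

The numerator and denominator of $R[z]$ are products of factors $1-az^{-1}$, with $|a|<1$ in the denominator. The classical integral

$$
\langle\ln|1-ae^{-j\omega}|\rangle=\ln\max(1,|a|) \tag{3}
$$

thus gives $\langle\ln|R|\rangle\ge0$. As in [6], we retain only this constraint and the norm constraint, and minimize $J$ over

$$
\mathcal C=\{\,r\ge 0:\ \|r\|^2<\nu,\ \ \ln r\text{ is integrable},\ \ \langle\ln r\rangle\ge0\,\}. \tag{4}
$$

In [6], $r$ is also required to be piecewise differentiable with finitely many discontinuities. We allow every measurable $r$. Appendix B shows that the conclusions carry over to the smaller class.

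## III. Optimal Noise Shaping Filter

If $p=0$ a.e., every $r\in\mathcal C$ has zero cost and there is nothing to optimize. In all other cases, the solution is as follows (see Appendix A for the proof).

**Theorem 1.** *Let $\nu>1$, and let $p\ge0$ be square integrable and not zero a.e. The equation*

$$
\left\langle\ln\left(1+\frac{p^2}{\alpha}\right)\right\rangle=\ln\nu \tag{5}
$$

*has exactly one positive root $\alpha_{opt}$. The minimum of $J$ over $\mathcal C$ equals $\alpha_{opt}$, and the unique minimizer is*

$$
r_{opt}(\omega)=\sqrt{\frac{\nu\,\alpha_{opt}}{p^2(\omega)+\alpha_{opt}}}. \tag{6}
$$

The reason for (5) is simple. The inequality $J(r)\ge\alpha$ says that the arithmetic mean of $(p^2+\alpha)r^2$ is at least $\nu\alpha$. Equation (5) chooses $\alpha$ so that the geometric mean of this function is already at least $\nu\alpha$. The two means coincide only for a constant function, which leads to (6).

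To express the result in the notation of [6], define

$$
\theta(\alpha)=\exp\left(\tfrac12\langle\ln(p^2+\alpha)\rangle\right),\qquad
r_\alpha=\frac{\theta(\alpha)}{\sqrt{p^2+\alpha}},\qquad
\Phi(\alpha)=J(r_\alpha). \tag{7}
$$

Here $\alpha$ ranges over all real numbers, positive or not, for which $r_\alpha$ is defined and belongs to $\mathcal C$. In [6], $p$ is called *almost constant* if $\langle\,|p-\langle p\rangle|\,p\,\rangle=0$. The next statement contains Theorems 1 and 2 of [6] (see Appendix B).

**Theorem 2.** *Under the hypotheses of Theorem 1, $r_{opt}=r_{\alpha_{opt}}$, the positive number $\alpha_{opt}$ minimizes $\Phi$, and*

$$
\gamma+1=\frac{\theta^2(\alpha_{opt})}{\alpha_{opt}}. \tag{8}
$$

*If $p$ is almost constant, then $r_{opt}=1$. Otherwise, $\alpha_{opt}$ is the only minimizer of $\Phi$, and it is strictly smaller than the MSE $\|p\|^2/\gamma$ obtained without feedback.*

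## IV. Rate-Distortion Analysis

Suppose that the system is band-limited and that $p$ is its amplitude response at the Nyquist rate. Following [6], we model oversampling by a ratio $\lambda\ge1$ by replacing $p$ with

$$
p_\lambda(\omega)=\begin{cases}p(\lambda\omega), & |\omega|\le\pi/\lambda,\\ 0, & \pi/\lambda<|\omega|\le\pi.\end{cases} \tag{9}
$$

Let $D(\nu,\lambda)$ be the minimum of $J$ over $\mathcal C$ for $p_\lambda$. Let $G=\exp\langle\ln p^2\rangle$, with $G=0$ if the integral is $-\infty$. Appendix C proves the following.

**Theorem 3.** *Under the hypotheses of Theorem 1, for every $\lambda\ge1$,*

$$
D(\nu,\lambda)=D(\nu^\lambda,1) \tag{10}
$$

*and*

$$
\frac{G}{\nu^\lambda-1}\le D(\nu,\lambda)\le\frac{\|p\|^2}{\nu^\lambda-1}. \tag{11}
$$

Equation (10) and the upper bound are Theorems 3 and 4 of [6], and we obtain them from (5) in the same way as is done there. The lower bound shows that the decay rate $\nu^{-\lambda}$ is exact whenever $G>0$. By (3), this includes every nonzero stable rational $P[z]$.

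## V. Design of the Noise Shaping Filters

Theorem 1 concerns amplitude responses. When the system is rational, the optimal response belongs to a filter of no higher order. This section is not needed for Theorems 1–3.

Let $P[z]=B[z]/A[z]$, where $A$ and $B\neq0$ are real polynomials in $z^{-1}$ of degree at most $n$. Assume that $A[\infty]=1$ and that all zeros of $A$ lie in $|z|<1$.

We use the Fejér–Riesz theorem [9] in the following form. A strictly positive real cosine polynomial of degree at most $n$ equals $\kappa|F[e^{j\omega}]|^2$, where $\kappa>0$ and $F[z]=1+f_1z^{-1}+\dots+f_nz^{-n}$ is real with all its zeros in $|z|<1$. Thus, on the unit circle, we can write

$$
|B|^2+\alpha_{opt}|A|^2=\kappa|F|^2. \tag{12}
$$

**Theorem 4.** *For such a system and any $\nu>1$, we have $\kappa=\nu\alpha_{opt}$, and the filter $R_{opt}=A/F$ has the amplitude response $r_{opt}$. Every stable proper rational $R$ with $R[\infty]=1$ and $\|R\|^2<\nu$ satisfies*

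$$
J(|R|)=\alpha_{opt}+\frac{\nu\,\alpha_{opt}}{\nu-\|R\|^2}\left\|\frac{R}{R_{opt}}-1\right\|^2. \tag{13}
$$

*In particular, $R_{opt}$ is the unique optimal filter.*

The proof, given in Appendix D, is the usual Wiener–Hopf completion of the square. The theorem does not apply to the ideal oversampled response (9) with $\lambda>1$, which is not rational.

## VI. Numerical Example

Consider $P[z]=1+z^{-1}$, for which $p^2=2+2\cos\omega$, $\|p\|^2=2$, and $G=1$. With $F=1+fz^{-1}$, equation (12) becomes

$$
\nu\alpha_{opt}f=1,\qquad \nu\alpha_{opt}(1+f^2)=2+\alpha_{opt}.
$$

Subtracting twice the first equation from the second gives $\nu(1-f)^2=1$. Since $|f|<1$,

$$
R_{opt}[z]=\frac{1}{1+(1-\nu^{-1/2})z^{-1}},\qquad \alpha_{opt}=\frac{1}{\nu-\sqrt\nu}.
$$

For $\nu=4$, direct summation gives $\|R_{opt}\|^2=\|PR_{opt}\|^2=4/3$, so that $J=1/2=\alpha_{opt}$. Without feedback, $J=2/3$, and the difference $1/6$ agrees with (13). Under oversampling, (10) gives $D(4,\lambda)=1/(4^\lambda-2^\lambda)$, which lies between the bounds in (11).

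## VII. Conclusions

Under the white noise model with a fixed signal-to-noise ratio, the optimal amplitude response of a quantizer with error feedback follows from $t\ge1+\ln t$. The argument proves that the optimum exists and is unique, and it shows directly that the parameter of [6] is the minimum MSE. The oversampling law then follows by a change of variable. For stable rational systems, the same computation gives the exact loss of every feasible filter.

## Appendix A. Proof of Theorem 1

*The root.* For $s\ge0$, let $h(s)=\langle\ln(1+sp^2)\rangle$. Then $h(0)=0$, and $0<h(s')-h(s)\le(s'-s)\|p\|^2$ for $s'>s$. Also, $h(s)\to\infty$ as $s\to\infty$ by monotone convergence. Hence $h(1/\alpha)=\ln\nu$ for exactly one $\alpha>0$, which we fix.

*Feasibility.* By (5) and (6), $\langle\ln r_{opt}\rangle=0$. Moreover, $r_{opt}^2\le\nu$, with strict inequality wherever $p>0$. Thus $r_{opt}\in\mathcal C$.

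*Optimality.* Given $r\in\mathcal C$, put $t=r^2/r_{opt}^2=(p^2+\alpha)r^2/(\nu\alpha)$. Then $\langle\ln t\rangle=2\langle\ln r\rangle\ge0$, and $t\ge1+\ln t$ gives

$$
\|pr\|^2+\alpha\|r\|^2=\nu\alpha\langle t\rangle\ \ge\ \nu\alpha\bigl(1+\langle\ln t\rangle\bigr)\ \ge\ \nu\alpha. \tag{14}
$$

Since $\|r\|^2<\nu$, this is the inequality $J(r)\ge\alpha$. If $t=1$ a.e., equality holds throughout (14). Otherwise the first inequality is strict, because $t>1+\ln t$ for $t\ne1$. Therefore $J(r)=\alpha$ if and only if $r=r_{opt}$ a.e. ∎

## Appendix B. Proof of Theorem 2

Write $\alpha=\alpha_{opt}$. Exponentiating (5) gives $\theta^2(\alpha)/\alpha=\nu$, which is (8). Hence (6) equals $r_\alpha$, and $\alpha$ minimizes $\Phi$ by Theorem 1.

If $p$ is almost constant, then $p\in\{0,\langle p\rangle\}$ a.e. Since $\langle p\rangle>0$, taking the mean shows that $p=\langle p\rangle$ a.e. Then (7) gives $r_{opt}=1$.

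Otherwise, $p$ is not constant a.e. If $\beta$ minimizes $\Phi$, the uniqueness in Theorem 1 gives $r_\beta=r_\alpha$, that is,

$$
\theta^2(\beta)(p^2+\alpha)=\theta^2(\alpha)(p^2+\beta)\quad\text{a.e.}
$$

As $p^2$ is not constant, the coefficients on the two sides agree, so $\beta=\alpha$. Finally, $1\in\mathcal C$ and $r_{opt}\ne1$, so $\alpha<J(1)=\|p\|^2/\gamma$. ∎

*Remark on the class used in [6].* The function $r_{opt}$ is a smooth function of $p^2$. It is therefore piecewise differentiable with finitely many discontinuities whenever $p^2$ is, and it is then the unique minimizer in that class as well. This covers stable rational systems and their oversampled versions (9).

For an irregular $p$, define a step function $r_k$ by averaging $\ln r_{opt}$ over $2^k$ equal subintervals and exponentiating. Then $\langle\ln r_k\rangle=0$ and $r_k^2\le\nu$, and $r_k\to r_{opt}$ a.e. by Lebesgue's differentiation theorem. By dominated convergence, $r_k\in\mathcal C$ for large $k$ and $J(r_k)\to\alpha_{opt}$. The smaller class thus has the same infimum, and any minimizer in it equals $r_{opt}$.

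## Appendix C. Proof of Theorem 3

For every $\alpha>0$, the substitution $\omega'=\lambda\omega$ gives

$$
\langle\ln(1+p_\lambda^2/\alpha)\rangle=\frac1\lambda\,\langle\ln(1+p^2/\alpha)\rangle .
$$

Thus (5) has the same root for $(p_\lambda,\nu)$ as for $(p,\nu^\lambda)$, and Theorem 1 gives (10). Choosing $r=1$ in the problem that defines $D(\nu^\lambda,1)$ gives the upper bound in (11).

The lower bound is trivial if $G=0$. Otherwise, write $D=D(\nu,\lambda)$ and apply Jensen's inequality to the convex function $\xi\mapsto\ln(1+e^{\xi})$ with $\xi=\ln(p^2/D)$. This yields

$$
\ln\nu^\lambda=\langle\ln(1+p^2/D)\rangle\ge\ln(1+G/D),
$$

which is the lower bound. ∎

## Appendix D. Proof of Theorem 4

Write $\alpha=\alpha_{opt}$. By (12), $p^2+\alpha=\kappa|F/A|^2$. By (3), $\langle\ln|F|\rangle=\langle\ln|A|\rangle=0$. Hence $\kappa=\theta^2(\alpha)=\nu\alpha$ and $|A/F|=r_{opt}$. In particular, $R_{opt}=A/F$ is a stable filter with $R_{opt}[\infty]=1$ and $\|R_{opt}\|^2<\nu$.

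For $R$ as in the theorem, $T=R/R_{opt}=RF/A$ is stable and proper with $T[\infty]=1$. Parseval's identity gives $\|T\|^2=1+\|T-1\|^2$. The first equality in (14), with $r=|R|$ and $t=|T|^2$, now reads

$$
\|PR\|^2=\alpha\,(\nu-\|R\|^2)+\nu\alpha\,\|T-1\|^2 .
$$

Dividing by $\nu-\|R\|^2$ gives (13), whose last term vanishes only for $R=R_{opt}$. ∎
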